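# THE JACOBI CONDITION AND THE SPEED OF POLYNOMIAL VERIFICATION IN THE CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Clarke and Zeidan [6] showed that the strengthened Jacobi condition produces a quadratic function which verifies *local* optimality. We show that the same condition decides how efficiently *global* optimality can be verified by polynomials.

The result concerns curves, and scalar functions of several variables. The data are polynomial, the Lagrangian is strongly convex in the gradient, and the minimizers are smooth and do not touch the constraints. If the minimizer is unique and satisfies the strengthened Jacobi condition, the lower bounds given by the moment–sum-of-squares hierarchy converge exponentially in the degree. In every other case they converge at best algebraically. This section gives the precise statements and their background.

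1.1 *The problem.* Let $\Omega=\{g>0\}$ be a bounded connected subset of $\mathbf R^m$, where $g$ is a polynomial whose gradient does not vanish on $\{g=0\}$. For $m=1$ we take $g=(t-a)(b-t)$. Let $L(t,y,v)$ be a polynomial on $\mathbf R^m\times\mathbf R^n\times\mathbf R^{n\times m}$, let $x_0:\mathbf R^m\to\mathbf R^n$ be a polynomial map, and put
$$K=\bar\Omega\times\{|y|\le R\}\times\{|v|\le R\}.$$
Problem (P) is to minimize
$$J(x)=\int_\Omega L(t,x(t),\nabla x(t))\,dt$$
over the *feasible* functions: the Lipschitz maps $x$ with $x=x_0$ on $\partial\Omega$ and $(t,x,\nabla x)\in K$ almost everywhere. We call $x$ *interior* if it is $C^\infty$ on $\bar\Omega$ and satisfies $|x|<R$, $|\nabla x|<R$ there. The hypotheses are:

(D) $m=1$ or $n=1$.

(L)′ $L_{vv}>0$ on $K$.

(H) Feasible functions exist, and every minimizer is interior.

No convexity in $y$ is assumed, so there may be many local minima. The feasible set is compact for uniform convergence and $J$ is lower semicontinuous, so a minimizer exists. Hypothesis (H) holds for all large $R$ if the unconstrained problem has minimizers and these are smooth and bounded in $C^1$. An example is $L=|v|^2+(y^2-1)^2$ with $n=1$.

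Write $J''$ for the second variation at a minimizer $\bar x$. The strengthened Jacobi condition is

(J)′ $J''(h)>0$ for every nonzero $h$ in $H^1_0(\Omega;\mathbf R^n)$.

For $m=1$ it means that $(a,b]$ contains no point conjugate to $a$.

1.2 *Polynomial verification functions.* For a smooth map $W(t,y)$ with values in $\mathbf R^m$, set
$$\mathcal DW=\sum_{\alpha=1}^m\bigl(W^\alpha_{t_\alpha}+W^\alpha_y\cdot v_\alpha\bigr),\qquad \beta(W)=\int_{\partial\Omega}W(t,x_0(t))\cdot\nu,$$
where $\nu$ is the outer normal. For each feasible $x$ the divergence theorem gives
$$J(x)-\beta(W)=\int_\Omega(L-\mathcal DW)(t,x,\nabla x)\,dt.\tag{1.1}$$
Thus the Hamilton-Jacobi inequality $\mathcal DW\le L$ on $K$ proves that $\min J\ge\beta(W)$.

Fix $R_0$ with $|t|<R_0$ on $\bar\Omega$, and let
$$(g_0,\dots,g_4)=(1,\ g,\ R_0^2-|t|^2,\ R^2-|y|^2,\ R^2-|v|^2).$$
Let $\mathcal M_d$ consist of the polynomials $\sum\sigma_ig_i$ in which each $\sigma_i$ is a sum of squares of polynomials and $\deg\sigma_ig_i\le d$. With $W$ ranging over polynomial maps of degree at most $d$, define
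$$\delta_d=\min J-\sup\{\beta(W):L-\mathcal DW\in\mathcal M_d\},$$
$$\delta^0_d=\min J-\sup\{\beta(W):L-\mathcal DW\ge0\text{ on }K\}.$$
Then $0\le\delta_d^0\le\delta_d$. The first supremum is a semidefinite program whose size, for fixed $m$ and $n$, is polynomial in $d$.

These programs were introduced for optimal control by Lasserre, Henrion, Prieur and Trélat [11], and for multiple integrals in [9][5]. Their convergence rests on duality theorems: see Vinter [17] for $m=1$, and [4][10] for $n=1$. For $m,n\ge2$ the underlying relaxation can have a gap [10], which is the reason for (D).

As to speed, Korda, Henrion and Jones [8] obtained $O(1/\log\log d)$ for a class of control problems, and Schlosser, Tacchi and Lazarev [16] obtained algebraic rates. Those arguments approximate the value function, which is usually not smooth. We know of no general rate for multiple integrals. In finite-dimensional optimization, second-order conditions are known to give finite [13] or exponential [2] convergence.

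1.3 *The dichotomy.* Throughout, $c$ and $C$ denote positive constants which depend on the problem but not on the degree. We do not estimate them.

THEOREM 1. *Assume* (D), (L)′ *and* (H).

(i) *Suppose that the minimizer is unique and satisfies* (J)′. *Then some real-analytic $W$ satisfies $\mathcal DW\le L$ on $K$ and $\beta(W)=\min J$. Moreover, for all large $d$,*
$$\delta_d\le Ce^{-cd}.$$

(ii) *In every other case, for all large $d$,*
$$\delta_d\ge\delta_d^0\ge c\,(d\log d)^{-4}.$$
*If there is more than one minimizer, then $\delta_d^0\ge c\,(d\log d)^{-2}$.*

In case (i), a semidefinite program of size polynomial in $\log(1/\epsilon)$ therefore certifies the global minimum to within $\epsilon$. The examples in Section 4 show that neither the exponential order in (i) nor the exponent $4$ in (ii) can be improved. Case (i) is the usual one:

COROLLARY. *Assume* (L)′.

(a) *If $m=1$, then case* (i) *occurs for almost every right endpoint $x_0(b)$ for which* (H) *holds.*

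(b) *If $n=1$ and $L$ is replaced by $L+\lambda y$, then case* (i) *occurs for almost every real $\lambda$ for which* (H) *holds.*

1.4 *Optimal control.* The exponential bound extends to the problem (P$_c$) of minimizing
$$\int_a^bL(t,x,u)\,dt+G(x(b))$$
subject to
$$\dot x=f(t,x,u),\qquad x(a)=x_a,\qquad |x|\le R,\quad |u|\le R.$$
Here $f,L,G$ are polynomial and $f$ is affine in $u$. The control may have any dimension, and no controllability is assumed. We define $K$ and $\mathcal M_d$ with $u$ in place of $v$, and assume $L_{uu}>0$ on $K$.

Now $\mathcal DW=W_t+W_y\cdot f$. The bound of degree $d$ is the supremum of $-W(a,x_a)$ over the polynomials $W$ of degree at most $d$ such that
$$L-\mathcal DW\in\mathcal M_d,\qquad G+W(b,\cdot)=\sigma_0+\sigma_1(R^2-|y|^2),$$
where $\sigma_0,\sigma_1$ are sums of squares in $y$ and both terms have degree at most $d$. Let $\delta_d$ again denote the error of this bound.

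Call a process *interior* if $\|x\|_\infty<R$ and $\|u\|_\infty<R$. Put $H(t,y,p)=\max_{|u|\le R}\{p\cdot f-L\}$. An interior optimal process has a costate $p$ with
$$\dot x=H_p,\qquad \dot p=-H_y,\qquad p(b)=-\nabla G(x(b)).\tag{1.2}$$
Its strengthened Jacobi condition reads:

(J$_c$)′ No nontrivial solution $(h,q)$ of the linearization of (1.2), including the terminal condition, has $h(\tau)=0$ for some $\tau$ in $[a,b)$.

THEOREM 2. *Under the assumptions of this subsection, suppose that* (P$_c$) *has a unique optimal process, which is interior and satisfies* (J$_c$)′. *Then $\delta_d\le Ce^{-cd}$ for all large $d$. Uniqueness and* (J$_c$)′ *hold for almost every $x_a$ at which the problem is feasible and all optimal processes are interior.*

1.5 *The method.* A verification function has to be exact only along the minimizer, so it need not inherit the singularities of the value function. In fact the quadratic function of [6] becomes global once finitely many terms are added to it.

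We write $\bar L(t)=L(t,\bar x,\nabla\bar x)$, use the bar similarly for derivatives of $L$, and put $p=\bar L_v$. An asterisk denotes the transpose.

PROPOSITION 3. *In case* (i) *of Theorem 1 there is a polynomial map $Y(t,z)$, with no terms of degree less than two in $z$, such that*
$$U(t,y)=p(t)^*(y-\bar x(t))+Y(t,y-\bar x(t))\tag{1.3}$$
*satisfies*
$$L-\mathcal DU\ge\bar L(t)+c\bigl(|y-\bar x(t)|^2+|v-\nabla\bar x(t)|^2\bigr)\quad\text{on }K,\tag{1.4}$$
*with equality at $(t,\bar x(t),\nabla\bar x(t))$.*

The idea of using a strict Riccati inequality in place of a field of extremals comes from [6]. It matters here because a field would give equality along every one of its members, whereas we need the nondegeneracy in (1.4). A related passage from local to global smooth subsolutions occurs in Bernard's work on hyperbolic Aubry sets [3].

Section 2 proves Proposition 3. Section 3 turns (1.4) into one polynomial identity, into which good approximations of $\bar x$ and $p$ can be substituted. Sections 4 and 5 prove the theorems.

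We use Morrey's theorem [12]: a smooth solution of an analytic elliptic equation, with analytic Dirichlet data on an analytic boundary, is analytic in a neighborhood of the closed domain. Thus interior minimizers, and solutions in $H^1_0$ of their Jacobi equations, are analytic near $\bar\Omega$. For $m=1$ this is the usual theorem on analytic differential equations.

**2. Global verification functions.** We need the following duality statement. It is essentially known [17][10], and we include a proof adapted to our constraints. The smoothing argument is that of the superposition principle [1, Section 8.2].

PROPOSITION 4. *Assume* (D), *and let $\bar x$ be an interior feasible function. Let $\Lambda$ be continuous on $K$ and convex in $v$. Then*
$$\sup\{\beta(W):W\text{ smooth},\ \mathcal DW\le\Lambda\text{ on }K\}=\min_{x\text{ feasible}}\int_\Omega\Lambda(t,x,\nabla x)\,dt.$$

*Proof.* The inequality $\le$ follows as in (1.1). The functional
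$$\varphi\mapsto\inf\{\beta(W):\mathcal DW\ge\varphi\text{ on }K\}$$
is finite and sublinear on $C(K)$. By the Hahn-Banach theorem it dominates a linear functional $\mu$ which agrees with it at $-\Lambda$. Then $\mu$ is a positive measure on $K$, it satisfies $\mu(\mathcal DW)=\beta(W)$ for all $W$, and $\mu(\Lambda)$ is the supremum in question. Taking $W$ independent of $y$ shows that the $t$-marginal of $\mu$ is Lebesgue measure on $\Omega$.

Extend $\bar x$ smoothly to a neighborhood $\Omega'$ of $\bar\Omega$ on which $|\bar x|,|\nabla\bar x|<R$. Add to $\mu$ the image of Lebesgue measure on $\Omega'\setminus\bar\Omega$ under $t\mapsto(t,\bar x,\nabla\bar x)$. The resulting measure $\mu'$ annihilates $\mathcal DW$ whenever the $t$-support of $W$ is compact in $\Omega'$.

Fix a smooth connected domain $\Omega''$ with $\Omega\Subset\Omega''\Subset\Omega'$. Convolve $\mu'$ with a mollifier in $t$ and a Gaussian in $y$, both of small width $\eta$, and call the result $\mu_\eta$. Over $\Omega''$ its $(t,y)$-marginal has a smooth positive density $\rho$, with $\int\rho(t,y)\,dy=1$. The conditional mean $\bar v(t,y)$ of $v$ is smooth, and
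$$|\bar v|\le R,\qquad \rho_{t_\alpha}+\operatorname{div}_y(\rho\bar v_\alpha)=0\quad(1\le\alpha\le m).$$

There is a random function $X_\eta$ such that $\nabla X_\eta=\bar v(t,X_\eta)$ and $X_\eta(t)$ has density $\rho(t,\cdot)$. If $m=1$, use the flow of $\bar v$ with initial density $\rho(a,\cdot)$. If $n=1$, define $X_\eta$ by
$$\int_{-\infty}^{X_\eta(t)}\rho(t,y)\,dy=\omega,$$
where $\omega$ is uniformly distributed on $(0,1)$, and differentiate this identity.

Extend $\Lambda$ in $t$ and $y$ by nearest-point projection. Jensen's inequality gives
$$\mathbf E\int_\Omega\Lambda(t,X_\eta,\nabla X_\eta)\,dt\le\int_{\{t\in\Omega\}}\Lambda\,d\mu_\eta\longrightarrow\mu(\Lambda).$$
The $X_\eta$ are uniformly Lipschitz and $\mathbf E\int_{\Omega''}|X_\eta|$ is bounded. Hence a subsequence converges in law in $C(\overline{\Omega''};\mathbf R^n)$, to $X$ say.

Over $\Omega''$, the expected image of Lebesgue measure under $t\mapsto(t,X(t))$ is the $(t,y)$-marginal of $\mu'$. So almost surely $|X|\le R$, and $X=\bar x$ outside $\Omega$. Since also $|\nabla X|\le R$, the function $X$ is almost surely feasible. The integral of $\Lambda$ is bounded and lower semicontinuous for uniform convergence on $\{|\nabla x|\le R\}$. Therefore
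$$\mathbf E\int_\Omega\Lambda(t,X,\nabla X)\,dt\le\mu(\Lambda),$$
which proves the proposition.

*Proof of Proposition 3.* We use the coordinates
$$z=y-\bar x(t),\qquad w=v-\nabla\bar x(t),\qquad \zeta=(z,w).$$
In them $\mathcal DY=\operatorname{div}_tY+Y_z\cdot w$. The fibers of $K$ over $\bar\Omega$ are convex and contain a fixed ball about $\zeta=0$. Put
$$\ell(t,\zeta)=L(t,\bar x+z,\nabla\bar x+w)-\bar L-\bar L_y\cdot z-\bar L_v\cdot w.$$
By the Euler equation, $L-\mathcal DU=\bar L+\ell-\mathcal DY$. So we must arrange that $\ell-\mathcal DY\ge c|\zeta|^2$ on $K$.

*Step 1: the local function.* We first find $Y_0$, quadratic in $z$, such that the $\zeta$-Hessian of $s_0=\ell-\mathcal DY_0$ at $\zeta=0$ is positive definite for every $t$ in $\bar\Omega$.

For $m=1$, the Corollary to Proposition 5 of [6] states that (L)′ and (J)′ provide a symmetric $C^1$ matrix $Q(t)$ with
$$\dot Q+(\bar L_{vy}-Q)^*\bar L_{vv}^{-1}(\bar L_{vy}-Q)-\bar L_{yy}<0\quad\text{on }[a,b].$$
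Then $Y_0=\frac12z\cdot Qz$ will do.

For $n=1$, condition (J)′ lets us solve
$$-\operatorname{div}(\bar L_{vv}\nabla\phi)+(\bar L_{yy}-\operatorname{div}\bar L_{vy})\phi=1\ \text{ in }\Omega,\qquad\phi=1\ \text{ on }\partial\Omega.$$
The solution is smooth on $\bar\Omega$. Testing with its negative part shows that $\phi\ge0$, and the equation excludes an interior zero. Set
$$Y_0=\tfrac12(\bar L_{vy}+\bar L_{vv}\nabla\phi/\phi)z^2.$$
The Hessian of $s_0$ is then the positive definite form
$$\bar L_{vv}(w-z\nabla\phi/\phi)\cdot(w-z\nabla\phi/\phi)+z^2/\phi.$$

In both cases, approximation in $C^1$ allows us to take the coefficients of $Y_0$ to be polynomials in $t$.

There are $r_0,c_0>0$ such that
$$\zeta\cdot\nabla_\zeta s_0\ge c_0|\zeta|^2\quad\text{on }K\cap\{|z|\le r_0\}.\tag{2.1}$$
For small $\zeta$ this follows from the Hessian. For $w$ bounded away from zero it follows by continuity from the case $z=0$, where it is a consequence of (L)′.

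For feasible $\bar x+h$ we have $\int s_0(t,h,\nabla h)=J(\bar x+h)-J(\bar x)$. By compactness and uniqueness, this has a positive lower bound when $\|h\|_\infty\ge r_0$. We may therefore fix $c_1>0$ so small that
$$s_1=s_0-4c_1|\zeta|^2$$
has the following properties:

- it is convex in $w$ on $K$;
- $\zeta\cdot\nabla_\zeta s_1\ge0$, and hence $s_1\ge0$, on $K\cap\{|z|\le r_0\}$;
- $\int_\Omega s_1(t,h,\nabla h)\,dt\ge0$ whenever $\bar x+h$ is feasible.

*Step 2: a uniformly small error.* For $0<\lambda<1$ let $K^\lambda=\{(t,\lambda\zeta):(t,\zeta)\in K\}$. We claim that for each such $\lambda$ and each $\epsilon>0$ there is a smooth $Y_1$ with
$$Y_1(t,0)=0,\qquad \mathcal DY_1\le s_1+\epsilon\ \text{ on }K^\lambda.\tag{2.2}$$

For any $\delta>0$, Proposition 4 supplies a smooth $Z(t,z)$ such that
$$\sigma:=s_1-\mathcal DZ\ge0\ \text{ on }K,\qquad\int_\Omega\sigma(t,0)\,dt\le\delta.$$
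This error is small only in the mean, so we average in $t$.

Fix $M$ with $M|\nabla g|>2$ on $\partial\Omega$. For small $\eta$ and $|e|\le1$, the map $T_e(t)=t+\eta(M\nabla g(t)+e)$ sends $\bar\Omega$ into $\Omega$. Its Jacobian matrix $N(t)=I+O(\eta)$ does not depend on $e$. Define
$$Z_e(t,z)=(\det N)N^{-1}Z(T_et,z).$$
The Piola identity gives
$$\mathcal DZ_e(t,z,w)=(\det N)\,(\mathcal DZ)(T_et,z,wN^{-1}).\tag{2.3}$$

Choose $\eta$, independently of $\delta$, so small that for every $(t,z,w)$ in $K^\lambda$ the point $(T_et,z,wN^{-1})$ lies in $K$ and
$$(\det N)\,s_1(T_et,z,wN^{-1})\le s_1(t,z,w)+\epsilon/2.$$
Let $\bar Z$ be the mean of $Z_e$ over $|e|\le1$. Then $\mathcal D\bar Z\le s_1+\epsilon/2$ on $K^\lambda$. Since $s_1(t,0)=0$, formula (2.3) also gives
$$-\operatorname{div}_t\bar Z(t,0)=(\det N)\operatorname*{mean}_{|e|\le1}\sigma(T_et,0)\le C\eta^{-m}\delta.$$
Now choose $\delta$ to make this at most $\epsilon/2$. Then $Y_1(t,z)=\bar Z(t,z)-\bar Z(t,0)$ satisfies (2.2).

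*Step 3: removing the error.* We collapse a thin tube onto the minimizer. Given small $\gamma,\kappa>0$, choose $r$ in $(0,r_0)$ and a smooth function $\chi$ with
$$0\le\chi\le1-\gamma,\quad \chi=0\text{ on }[0,r],\quad\chi=1-\gamma\text{ on }[r_0,\infty),\quad|s\chi'(s)|\le\kappa.$$
This is possible because $\int_0^{r_0}ds/s=\infty$. Put $\Theta(z)=\chi(|z|)z$ and $\tilde\zeta=(\Theta(z),\Theta'(z)w)$. Then
$$|\tilde\zeta-\chi\zeta|\le\kappa|w|.$$
If $\kappa$ is small compared with $\gamma$, it follows that $(t,\tilde\zeta)\in K^{1-\gamma/2}$ whenever $(t,\zeta)\in K$.

For $|z|\le r_0$, Step 1 gives $s_1(t,\chi\zeta)\le s_1(t,\zeta)$. For $|z|\ge r_0$ we have $\chi=1-\gamma$. Since $|\nabla_\zeta s_1|\le C|\zeta|$ on $K$, we obtain in both cases
$$s_1(t,\tilde\zeta)\le s_1(t,\zeta)+C(\gamma+\kappa)|\zeta|^2.$$
Fix $\gamma$ and $\kappa$ so that $C(\gamma+\kappa)\le c_1$. This fixes $\chi$ and $r$.

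Take $Y_1$ from (2.2) with $\lambda=1-\gamma/2$ and $\epsilon=c_1r^2$, and set $Y_2(t,z)=Y_1(t,\Theta(z))$. Where $|z|\ge r$,
$$\mathcal DY_2(t,\zeta)=(\mathcal DY_1)(t,\tilde\zeta)\le s_1+c_1|\zeta|^2+c_1r^2\le s_0-2c_1|\zeta|^2.$$
Where $|z|<r$ we have $Y_2=0$ and $s_0\ge4c_1|\zeta|^2$. Thus $s_0-\mathcal DY_2\ge2c_1|\zeta|^2$ on all of $K$.

Finally, $Y_2/|z|^2$ is smooth, and for any smooth $E(t,z)$ we have
$$|\mathcal D(|z|^2E)|\le C\|E\|_{C^1}|\zeta|^2\quad\text{on }K.\tag{2.4}$$
Take a polynomial map $P$ sufficiently close to $Y_2/|z|^2$ in $C^1(\bar\Omega\times\{|z|\le2R\})$. Then $Y=Y_0+|z|^2P$ satisfies $\ell-\mathcal DY\ge c_1|\zeta|^2$, and Proposition 3 is proved.

**3. Sums of squares.** Two published theorems are used in this section.

The first is due to Putinar [14] for scalars and to Scherer and Hol [15] for matrices. Let $h_0=1,h_1,\dots,h_s$ be polynomials in $X$. Suppose that, for some constant $M$, the polynomial $M-|X|^2$ is a combination of the $h_i$ whose coefficients are sums of squares. Then every symmetric polynomial matrix which is positive definite on $\{h_1\ge0,\dots,h_s\ge0\}$ has the form $\sum h_iT_i^*T_i$, with polynomial matrices $T_i$.

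The second is Oka's extension theorem [7, Section 2.7]. Let $P_1,\dots,P_s$ be polynomials on $\mathbf C^m$, the first $m$ of which are nonzero multiples of the coordinates. Then every function holomorphic near $\{|P_i|\le1,\ 1\le i\le s\}$ agrees on that set with $F(P_1,\dots,P_s)$, for some $F$ holomorphic near the closed unit polydisc.

For a map $\xi(t)$ we write $[\xi]=(\xi,\nabla\xi)$.

PROPOSITION 5. *Let $\xi$ be real-analytic near $\bar\Omega$. There are $\theta\in(0,1)$, a constant $C_0$ and polynomial maps $\xi_k$ of degree at most $Ck$ such that*
$$|[\xi]-[\xi_k]|\le C_0\theta^k\quad\text{on }\bar\Omega,\tag{3.1}$$
$$C_0^2\theta^{2j}-|[\xi_k]-[\xi_j]|^2\in\mathcal M_{Ck}\qquad(1\le j\le k).\tag{3.2}$$

*Proof.* Let $t'+it''$ be a point of $\mathbf C^m\setminus\bar\Omega$, with $t',t''$ real, and let $M=\max_{\bar\Omega}|t-t'|^2$. The real polynomial $M-\sum_\alpha(t_\alpha-t'_\alpha)^2$ has larger modulus at this point than anywhere on $\bar\Omega$.

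By compactness we can therefore choose real polynomials $P_1,\dots,P_s$, beginning with $t_1/R_0,\dots,t_m/R_0$, and a number $\theta_0<1$, with two properties. First, $|P_i|<\theta_0$ on $\bar\Omega$. Second, the set $\{|P_i|\le1\}$ lies in a complex neighborhood of $\bar\Omega$ to which $\xi$ extends. Oka's theorem gives, near $\bar\Omega$,
$$\xi=\sum_\gamma c_\gamma P^\gamma,\qquad\sum_\gamma|c_\gamma|<\infty,$$
where $\gamma$ runs over multi-indices. Taking real parts, we may suppose the $c_\gamma$ real. Let $\xi_k$ be the sum over $|\gamma|\le k$. Then (3.1) holds for any $\theta$ in $(\theta_0,1)$.

For $\lambda>0$, write $f\prec_d\lambda$ if $2\deg f\le d$ and $\lambda^2-f^2\in\mathcal M_d$. Suppose $f\prec_d\lambda$ and $h\prec_{d'}\mu$. The identities
$$\lambda^2\mu^2-f^2h^2=\mu^2(\lambda^2-f^2)+f^2(\mu^2-h^2),$$
$$(\lambda+\mu)^2-(f+h)^2=(\lambda+\mu)\Bigl(\frac{\lambda^2-f^2}{\lambda}+\frac{\mu^2-h^2}{\mu}\Bigr)+\frac{(\mu f-\lambda h)^2}{\lambda\mu}$$
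show that
$$fh\prec_{d+d'}\lambda\mu,\qquad f+h\prec_{\max(d,d')}\lambda+\mu.$$

By Putinar's theorem there are $d_0$ and $M'$ such that $P_i\prec_{d_0}\theta_0$ and $\partial_\alpha P_i\prec_{d_0}M'$ for all $i,\alpha$. Hence
$$P^\gamma\prec_{d_0|\gamma|}\theta_0^{|\gamma|},\qquad\partial_\alpha P^\gamma\prec_{d_0|\gamma|}M'|\gamma|\theta_0^{|\gamma|-1}.$$
Summing over $j<|\gamma|\le k$, we find that each component of $[\xi_k]-[\xi_j]$ is $\prec_{d_0k}C\theta^j$. Adding the resulting certificates proves (3.2).

In the next proposition $X$ stands for $(y,v)$, and $\Xi$ is a variable in the space where $[\xi]$ takes its values.

PROPOSITION 6. *Let $\xi$ and $\xi_k$ be as in Proposition 5. Let $\bar X(t)$ be a group of components of $\xi$ with values in $\{|y|<R\}\times\{|v|<R\}$. Let $S(t,X,\Xi)$ be a polynomial, put $\bar S(t)=S(t,\bar X(t),[\xi](t))$, and suppose that*
$$S(t,X,[\xi](t))\ge\bar S(t)+c|X-\bar X(t)|^2\quad\text{on }K.$$
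*Then for large $k$ there are polynomials $e_k(t)$ of degree at most $Ck$ with*
$$S(t,X,[\xi_k](t))-e_k(t)\in\mathcal M_{Ck},\qquad|e_k-\bar S|\le C\theta^k\ \text{ on }\bar\Omega.$$

*Proof.* Let $\zeta$ be the difference between $X$ and the components of $\Xi$ which correspond to $\bar X$. Expand
$$S=S_0(t,\Xi)+S_1(t,\Xi)\cdot\zeta+\zeta^*A_0(t,X,\Xi)\zeta,$$
with polynomial coefficients and $A_0$ symmetric. Consider the compact set
$$\hat K=\{(t,X,[\xi](t)):(t,X)\in K\}.$$
On $\hat K$ the hypothesis gives $S_1=0$ and $\zeta^*A_0\zeta\ge c|\zeta|^2$. It also gives $A_0\ge cI$ at the points where $\zeta=0$.

Put
$$A=A_0+M(|\zeta|^2I-\zeta\zeta^*),$$
so that $\zeta^*A\zeta=\zeta^*A_0\zeta$. The added form is nonnegative. It vanishes on a unit vector $e$ only if $\zeta$ is a multiple of $e$, and at such points of $\hat K$ we have $e^*A_0e\ge c$. By compactness, as in Finsler's lemma, there are $M$ and $c'>0$ with $A>2c'I$ on $\hat K$.

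By (3.1) we may fix $j$ so large that $A>c'I$ on the set defined by $(t,X)\in K$ and
$$g_5(t,\Xi):=C_0^2\theta^{2j}-|\Xi-[\xi_j](t)|^2\ge0.$$
The theorem of Scherer and Hol applies to $g_0,\dots,g_5$. Indeed, $2|\Xi-[\xi_j]|^2+2|[\xi_j]|^2-|\Xi|^2$ is a sum of squares, and Putinar's theorem certifies a constant upper bound for $|[\xi_j]|^2$. We obtain an identity
$$\zeta^*A\zeta-c'|\zeta|^2=\sum_{i=0}^5g_i\,|T_i(t,X,\Xi)\zeta|^2,$$
which does not depend on $k$. Completing the square gives
$$S-\Bigl(S_0-\frac{|S_1|^2}{4c'}\Bigr)=c'\Bigl|\zeta+\frac{S_1}{2c'}\Bigr|^2+\sum_{i=0}^5g_i\,|T_i\zeta|^2.\tag{3.3}$$

Substitute $\Xi=[\xi_k](t)$, with $k\ge j$. By (3.2), $g_5$ becomes an element of $\mathcal M_{Ck}$. Hence so does the whole right side of (3.3), with a larger $C$. Let $e_k$ be the expression in parentheses on the left after this substitution. The estimate for $e_k-\bar S$ follows from (3.1), and the proof is complete.

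**4. The proof of Theorem 1.** *Case* (i). Take $U$ from Proposition 3. Let $F$ be the gradient of a solution of $\Delta\psi=\bar L$ in a neighborhood of $\bar\Omega$. Then $W=U+F$ is analytic. By (1.4) and (1.1), it satisfies $\mathcal DW\le L$ on $K$ and $\beta(W)=J(\bar x)$.

Next put $\xi=(\bar x,\nabla\bar x,p)$ and $\bar X=(\bar x,\nabla\bar x)$. By (1.3), $L-\mathcal DU$ is a fixed polynomial $S$ in $t$, $y$, $v$ and in the values and first derivatives of $\bar x$ and $p$. By (1.4), $S$ satisfies the hypothesis of Proposition 6, with $\bar S=\bar L$.

Let $U_k$ be (1.3) with $\bar x$ and $p$ replaced by the corresponding components of $\xi_k$. Choose a polynomial map $F_k(t)$ with $\operatorname{div}F_k=e_k$, by integrating in $t_1$. Then $W_k=U_k+F_k$ has degree at most $Ck$, and
$$L-\mathcal DW_k=S(t,X,[\xi_k])-e_k\in\mathcal M_{Ck}.$$
By (1.1),
$$J(\bar x)-\beta(W_k)=\int_\Omega\{S(t,\bar X,[\xi_k])-e_k\}\,dt\le C\theta^k.$$
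Taking $k$ proportional to $d$ proves (i).

*Case* (ii). A polynomial $q$ of degree at most $D$, where $D\ge1$, which is nonnegative on $\Omega$ satisfies
$$\int_{\partial\Omega}q\le CD^2\int_\Omega q.\tag{4.1}$$
To see this, restrict $q$ to an inward normal segment of fixed small length. By Markov's inequality, $q$ is at least half its maximum over the segment on a subsegment of length $cD^{-2}$. Integration over $\partial\Omega$ gives (4.1).

Let $W$ be a polynomial map of degree at most $d$, where $d\ge\deg L$, with $s=L-\mathcal DW\ge0$ on $K$. Let $x_1,x_2$ be feasible polynomial maps of degree at most $k$. The polynomials $q_i=s(t,x_i,\nabla x_i)$ are nonnegative on $\Omega$ and have degree at most $dk$.

On $\partial\Omega$ we have $x_1=x_2$. Since $s_{vv}=L_{vv}$, and $s$ is nonnegative at the midpoint of the two gradients,
$$q_1+q_2\ge c|\nabla x_1-\nabla x_2|^2\quad\text{on }\partial\Omega.$$
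Here $c$ does not depend on $W$. Apply (4.1) and (1.1), and then optimize over $W$. The result is
$$2\delta_d^0\ge\frac{c}{(dk)^2}\int_{\partial\Omega}|\nabla x_1-\nabla x_2|^2-\sum_{i=1}^2\bigl(J(x_i)-\min J\bigr).\tag{4.2}$$

If $h$ is analytic near $\bar\Omega$ and vanishes on $\partial\Omega$, then $h/g$ is analytic. By (3.1), $h$ can thus be approximated in $C^1$ to within $d^{-5}$ by a polynomial map of degree $O(\log d)$ which vanishes on $\partial\Omega$. Applying this to $x-x_0$ gives feasible polynomial approximations of the same quality to any minimizer $x$, by (H).

Suppose there are two minimizers. Their gradients differ somewhere on $\partial\Omega$. Otherwise they would be analytic solutions of the Euler equation with the same Cauchy data on a noncharacteristic boundary, and would coincide. Inserting their approximations in (4.2) gives
$$2\delta_d^0\ge c(d\log d)^{-2}-Cd^{-5},$$
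as required.

Suppose instead that (J)′ fails at a minimizer $\bar x$. Since $J''\ge0$, the Jacobi equation has a nonzero solution $h$ in $H_0^1$. It is analytic, and $\nabla h\not\equiv0$ on $\partial\Omega$ for the reason just given.

The polynomial $\epsilon\mapsto J(\bar x+\epsilon h)-J(\bar x)$ is nonnegative near $0$ and has no linear or quadratic term. It is therefore $O(\epsilon^4)$. Let $x_1$ approximate $\bar x$, and let $x_2-x_1$ be $\epsilon$ times the approximation to $h$. For small $\epsilon$, (4.2) gives
$$2\delta_d^0\ge c\epsilon^2(d\log d)^{-2}-C\epsilon^4-Cd^{-5}.$$
Choosing $\epsilon$ to be a small multiple of $(d\log d)^{-1}$ finishes the proof of Theorem 1.

*Proof of the Corollary.* (a) Let $E$ send an initial velocity to the value at $b$ of the corresponding extremal from $x_0(a)$. Its domain is the open set of velocities for which this extremal is interior. By Sard's theorem, the critical values of $E$ form a null set.

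Cover the regular points by countably many open sets on which $E$ is a diffeomorphism. On each of them the action is a smooth function of the endpoint, with gradient $p(b)$. For any two of these functions, the set where their values agree and their gradients differ is null.

Take an endpoint outside all these null sets at which (H) holds. Distinct minimizers would have equal actions and distinct values of $p(b)$, so the minimizer is unique. Failure of (J)′ would give a nonzero Jacobi field vanishing at $a$ and $b$, and the endpoint would be a critical value.

(b) Put $J_\lambda(x)=J(x)+\lambda\int x$. The function $V(\lambda)=\min J_\lambda$ is concave, so it has a second-order expansion at almost every $\lambda$. At such a $\lambda$,
$$J_\lambda(x)+\mu\int_\Omega x\ge V(\lambda)+\mu V'(\lambda)-C\mu^2$$
for all feasible $x$ and all small $\mu$. It follows that
$$J_\lambda(x)-V(\lambda)\ge c\Bigl(\int_\Omega x-V'(\lambda)\Bigr)^2.\tag{4.3}$$

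Thus all minimizers have the same integral. The maximum of two minimizers is a minimizer, because
$$J_\lambda(x_1\vee x_2)+J_\lambda(x_1\wedge x_2)=J_\lambda(x_1)+J_\lambda(x_2).$$
Hence there is only one. When it is interior, (4.3) gives
$$J''(h)=J''(|h|)\ge c\Bigl(\int_\Omega|h|\Bigr)^2,$$
which implies (J)′.

*Remarks.* (1) The exponential order in (i) is optimal. Take $L=t^3v^2-2y$ on $[1,2]$, with $x(1)=1$, $x(2)=\frac12$ and $R=2$. Case (i) holds, with $\bar x=1/t$ and $\bar L=-1/t$.

Let $W$ have degree at most $d$ and satisfy $\mathcal DW\le L$, and put $\delta=\min J-\beta(W)$. Integrating $L-\mathcal DW$ along $\bar x$ from $1$ to $t$ gives
$$|W(t,1/t)-W(1,1)+\log t|\le\delta.$$
Thus $t^d\log t$ is within $2^d\delta$ of a polynomial of degree $2d$ on $[1,2]$. Its derivative of order $2d+1$ has modulus $(d!)^2t^{-d-1}$. Taking a finite difference of that order, with step $1/(2d+1)$, we find
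$$2^{3d+1}\delta\ge(d!)^2\,2^{-d-1}(2d+1)^{-2d-1}.$$
Hence $\delta_d^0\ge e^{-Cd}$.

(2) The exponent $4$ in (ii) is optimal. Take $L=v^2-y^2+y^4$ on $[-\pi/2,\pi/2]$, with zero boundary values. The only minimizer is $0$, and the endpoints are conjugate.

For a polynomial $Q(t)$, put $r=1+\dot Q+Q^2$ and $W=Qy^2-\frac14\int_0^tr^2$. Then
$$L-\mathcal DW=(v-Qy)^2+(y^2-r/2)^2,\qquad\beta(W)=-\tfrac14\int_{-\pi/2}^{\pi/2}r^2.$$
The function $Q=-(1-\tau)\tan((1-\tau)t)$ would give $0<r\le2\tau$. It is holomorphic and $O(1/\tau)$ in a Bernstein ellipse of parameter $1+c\sqrt\tau$. Its Chebyshev truncation of degree $k$ therefore has $C^1$ error $O(\tau^{-3}e^{-ck\sqrt\tau})$.

Take $\tau=(M\log k/k)^2$ with $M$ large. This gives $\delta_d\le C(\log d/d)^4$, so that here $\delta_d=d^{-4+o(1)}$.

**5. The proof of Theorem 2.** The Hamiltonian is analytic near the optimal arc $(\bar x,p)$, by the implicit function theorem. Hence $\bar x$, $\bar u$ and $p$ are analytic on $[a,b]$. Put $z=y-\bar x(t)$ and $\zeta=(z,u-\bar u(t))$. We first construct a smooth $W$ with
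$$L-\mathcal DW\ge c|\zeta|^2\ \text{ on }K,\qquad G+W(b,\cdot)\ge c|z|^2\ \text{ for }|y|\le R,\tag{5.1}$$
and with equality along the optimal process. The collapse used in Section 2 need not respect the dynamics, so we use a minimum of two functions instead.

By (J$_c$)′ the Riccati problem
$$\dot Q+QH_{py}+H_{yp}Q+QH_{pp}Q+H_{yy}=-\epsilon I,\qquad Q(b)=-G''(\bar x(b))+\epsilon I$$
has a symmetric solution on $[a,b]$ for $\epsilon=0$. It therefore has one for some $\epsilon>0$. Set
$$F(t)=-G(\bar x(b))-\int_t^b\bar L,\qquad W_0=F+p\cdot z+\tfrac12z\cdot Qz.$$
Taylor's formula and (1.2) give
$$(W_0)_t+H(t,y,(W_0)_y)=-\tfrac\epsilon2|z|^2+O(|z|^3),$$
$$G+W_0(b,\cdot)=\tfrac\epsilon2|z|^2+O(|z|^3).$$
The control attaining $H(t,y,(W_0)_y)$ is $\bar u+O(|z|)$, and $L_{uu}>0$. So $W_0$ satisfies (5.1) in some tube $|z|\le r_0$.

Let $V(t,y)$ be the value function, equal to $+\infty$ where there is no feasible process. We claim that $V>-W_0$ for $0<|z|\le r$, if $r<r_0$ is small enough.

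Otherwise there are points $(t_i,y_i)$ with $0\ne z_i\to0$ at which $V\le-W_0$. Since $f$ is affine and $L$ is convex in $u$, a subsequence of the optimal trajectories from these points converges uniformly to a feasible trajectory. The limit starts at some $(t_*,\bar x(t_*))$ and has cost at most $-F(t_*)$. By uniqueness it is the tail of $\bar x$. Thus for large $i$ the trajectories remain in the tube $|z|\le r_0$. Integrating (5.1) for $W_0$ along them gives $V(t_i,y_i)>-W_0(t_i,y_i)$, a contradiction.

Extend the data beyond $|y|\le R$ by projection onto the ball. Remove the state constraint, and add $j\min\{1,(|y|-R)^+\}$ to $L$. The resulting value functions $V_j$ are Lipschitz on $[a-1,b]\times\mathbf R^n$. By the same compactness, they increase to $V$ for $a\le t\le b$, $|y|\le R$. So for some $j$ we have $V_j>-W_0$ on the compact set $\{|z|=r\}$.

By dynamic programming, $-V_j$ satisfies the Hamilton-Jacobi inequality of the penalized problem almost everywhere. Mollify it, using only earlier times. The errors in the inequality on $K$ and in the terminal value tend uniformly to zero with the width of the mollifier. Adding a small multiple of $b+1-t$, we obtain a smooth $W_1$ with
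$$L-\mathcal DW_1>0\text{ on }K,\qquad G+W_1(b,\cdot)>0\text{ for }|y|\le R,$$
$$W_1<W_0\quad\text{for }|z|=r.$$
Integration along $\bar x$ shows that $W_1>W_0$ for $z=0$.

Let $\chi$ be a smooth function with $|\chi'|\le\frac12$ and $\chi(s)=|s|/2$ for $|s|\ge\eta$. Define
$$W=\tfrac12(W_0+W_1)-\chi(W_0-W_1)\ \text{ for }|z|\le r,\qquad W=W_1\ \text{ for }|z|\ge r.$$
For small $\eta$ this function is smooth, and it equals $W_0$ near $z=0$. In the tube its gradient is a convex combination of those of $W_0$ and $W_1$. At each point, either $W=W_0$ and $|z|\le r$, or $W\ge W_1-2\eta$. Hence $W$ satisfies (5.1) when $\eta$ is small.

Now approximate $Q$ and $(W-W_0)/|z|^2$ by polynomials in $C^1$. Since $f-\dot{\bar x}=O(|\zeta|)$, the errors obey the estimate (2.4). We may thus suppose that the function in (5.1) has the form
$$W=F(t)+p(t)\cdot z+Y(t,z),$$
where $Y$ is a polynomial with no terms of degree less than two in $z$.

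Put $U=p\cdot z+Y(t,z)$ and $\xi=(\bar x,\bar u,p)$, and define $U_k$ as in Section 4. Proposition 6 gives
$$L-\mathcal DU_k-e_k\in\mathcal M_{Ck},\qquad e_k=\bar L+O(\theta^k).$$
The proof of that proposition also applies with $t$ frozen at $b$ and $X=y$. It yields constants $e_k'=G(\bar x(b))+O(\theta^k)$ such that $G+U_k(b,\cdot)-e_k'$ has a certificate of the required form and of bounded degree. Therefore
$$W_k=U_k-e_k'-\int_t^be_k$$
is admissible in degree $Ck$. The bound $-W_k(a,x_a)$ differs from the optimal cost by $O(\theta^k)$. This proves the exponential estimate.

It remains to prove the last assertion. Let $E$ send a terminal state to the initial state of the corresponding solution of (1.2). Its domain is the open set where this solution gives an interior process. On each regular branch of $E$, the cost is a smooth function of $x_a$ with gradient $-p(a)$. As in part (a) of the Corollary, we may discard a null set and suppose that $x_a$ is a regular value and that the optimal process is unique.

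Suppose that (J$_c$)′ fails, with $h(\tau)=0$. Then $h(b)\ne0$, since $(h,q)$ is nontrivial. Restrict $h$ and its control variation to $[\tau,b]$, and extend both by zero to $[a,\tau]$. The second variation of this linearized process is
$$q(b)\cdot h(b)+h(b)\cdot G''h(b)=0.$$
The process therefore minimizes the second variation, which is nonnegative on linearized processes starting from $0$. By the stationarity conditions for this free-endpoint problem, its state is the state component of a solution of the linearization of (1.2) on all of $[a,b]$. That component vanishes at $a$ but not at $b$. So $x_a$ is a critical value of $E$, and this contradiction proves Theorem 2.
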